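# Tensor Robust Principal Component Analysis with One Low-Rank Mode: Sharp thresholds for atomic norm regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gross errors atomic-norm tensor Robust Principal Component Analysis (RPCA) corrects when only one mode has small rank, as in a video of a detailed, fixed scene. For randomly rotated backgrounds and errors with random signs, exact recovery has a sharp threshold. A static, square, full-rank background is recovered when less than about 19.3% of the entries are corrupted, and above this level every regularization parameter fails. Matrix RPCA on the same data corrects any fraction below one.

On open sets of backgrounds of temporal rank two, three and four, the threshold falls to about 6.7%, about 2.6%, and exactly zero. We also find the exact worst-case threshold at Tucker-rank at most $(k,k,r)$, for fixed $r\ge4$ and $k$ proportional to the frame width.

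## 1 Introduction

RPCA separates a low-rank matrix from sparse errors of arbitrary size [4]. Multiway data can be unfolded into a matrix first, or regularized directly with a tensor norm. Driggs, Becker and Boyd-Graber [8] analyzed the direct approach,

$$
\min_{\mathcal X',\mathcal S'}\ \|\mathcal X'\|_*+\lambda\|\mathcal S'\|_{\rm sum}\quad\text{subject to}\quad \mathcal X'+\mathcal S'=\mathcal X+\mathcal S, \tag{1}
$$

where $\|\cdot\|_*$ is the atomic norm. They argued that it improves on matricization, and illustrated this with background subtraction.

Their guarantee needs at least two rank-deficient modes. A video of a fixed scene is $B\otimes\mathbf 1$, where the image $B$ usually has full rank, so it has only one. *How many errors does (1) correct when only the time mode has small rank?*

The answer is a positive fraction, but a much smaller one than matricization gives. To see why, let $B$ be positive definite and $M$ symmetric. Write $B=\sum_i x_ix_i^T$ and $M=\sum_i\mu_ix_ix_i^T$. For orthonormal $z,z'$,

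$$
\|B\otimes z+\varepsilon M\otimes z'\|_*\le\sum_i\|x_i\|^2\sqrt{1+\varepsilon^2\mu_i^2}=\|B\otimes z\|_*+O(\varepsilon^2).
$$

To first order, the atomic norm ignores half of the ways in which a frame can depart from the background. Adding frames does not help. We identify the ignored directions, show that they can fill the whole space at temporal rank four, and prove that their dimension determines the threshold.

Section 2 sets up notation, and Section 3 states the results and compares them with earlier work. Section 4 constructs the dual certificate, using estimates for a single frame that are proved in Section 5.

## 2 Tensor Preliminaries

### 2.1 Norms and Frames

An *atom* is a tensor $u\otimes v\otimes z$ with unit factors. The atomic norm is the least total weight of a decomposition into atoms. Its dual is the spectral norm $\|\cdot\|$. We write $\|\cdot\|_{\rm sum}$ and $\|\cdot\|_{\max}$ for the entrywise $\ell_1$ and $\ell_\infty$ norms, $(U,V,E)\cdot\mathcal C$ for multilinear multiplication, and $\mathcal X_{(3)}$ for the mode-three matricization.

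The *frames* of a $d_1\times d_2\times n$ tensor are its $n$ slices of size $d_1\times d_2$. We identify them with vectors in $\mathbb R^N$, where $N=d_1d_2$. For a set of entries $F$, $P_F$ is the coordinate projection. The support of $\mathcal S$ is $\Omega$.

By convex duality, $(\mathcal X,\mathcal S)$ solves (1) if and only if there is a tensor

$$
\mathcal Y\in\partial\|\mathcal X\|_*\cap\lambda\,\partial\|\mathcal S\|_{\rm sum}. \tag{2}
$$

Any such $\mathcal Y$ also satisfies (2) at every other solution.

### 2.2 Polar Cores

A tensor $\mathcal A\in\mathbb R^{k\times k\times r}$ with slices $A_j$ is *orthogonal* [13] if $A(z)=\sum_jz_jA_j$ is an orthogonal matrix for every unit $z$. Equivalently, $A_i^TA_j+A_j^TA_i=2\delta_{ij}I$.

We use these tensors only for $r\le4$, and for $r=4$ we also require $A_1^TA_2A_3^TA_4=\pm I$. When $4\mid k$, left multiplication by the first $r$ of the quaternion units $1,\mathbf i,\mathbf j,\mathbf k$ gives an example.

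Let $K(\mathcal A)$ be the convex cone generated by the atoms $A(z)x\otimes x\otimes z$. Call a tensor *polar* if it lies in the relative interior of some $K(\mathcal A)$. For $r=1$, the polar decomposition shows that the polar tensors are exactly the invertible matrices. Finally, put

$$
L(\mathcal A)=\operatorname{span}\{A(z)xx^T\},\qquad(\beta_1,\beta_2,\beta_3,\beta_4)=\left(\tfrac12,\tfrac34,\tfrac78,1\right).
$$

### 2.3 Probabilistic Conventions

Throughout, $d\to\infty$, $\ell=\log d$, and $c,C$ are positive constants independent of $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. An event is *rare* if its probability is $O(\ell^{-A\ell})$ for every $A$.

A random vector $x$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle\theta,x\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. We use the following standard facts.

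- An odd $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-subgaussian.
- Subgaussian constants add under sums, even without independence.
- For a fixed unit vector $\theta$, $|\langle\theta,x\rangle|\le\sigma\ell$ w.o.p.
- A $\sigma$-subgaussian matrix or order-three tensor whose side lengths sum to $s$ has spectral norm at most $C\sigma\sqrt s$, except with probability $e^{-s}$.

## 3 Main Result

Let $d\le d_1,d_2\le Cd$ and $\ell^{20}\le n\le d^C$. Fix $r$, and let $k\le\min(d_1,d_2)$ satisfy $k^2/N\to\alpha\in(0,1]$. The background is

$$
\mathcal X=(U,V,E)\cdot\mathcal C,\qquad 0\ne\mathcal C\in\mathbb R^{k\times k\times r}.
$$

The core $\mathcal C$ is deterministic. The matrices $U,V$ consist of the first $k$ columns of independent Haar rotations $O_1\in SO(d_1)$ and $O_2\in SO(d_2)$, and we write $O=(O_1,O_2)$. The deterministic matrix $E\in\mathbb R^{n\times r}$ has orthonormal columns, and its rows have norm at most $C/\sqrt n$. Its range is denoted by $T$.

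The entries of $\operatorname{sgn}(\mathcal S)$ are independent of each other and of $O$. Each equals $1$ and $-1$ with probability $\rho/2$ apiece, for a fixed $\rho\in(0,1)$. The magnitudes are arbitrary.

With $Z$ standard normal, define

$$
\psi(\rho)=\inf_{\theta\ge0}\left\{\rho(1+\theta^2)+(1-\rho)\,\mathbb E(|Z|-\theta)_+^2\right\}.
$$

This is the Donoho–Tanner curve [2, 7]. It is continuous and increasing, and $\rho\le\psi(\rho)<1$.

**Theorem 1.** *Let $\lambda_0=\ell^{-4}(d_1+d_2+n)^{-1/2}$. The following hold w.o.p.*

*(a) For any core, if $\psi(\rho)<1-\alpha$, then $(\mathcal X,\mathcal S)$ is the unique solution of (1) with $\lambda=\lambda_0$.*

*(b) For a polar core, the same conclusion holds if $\psi(\rho)<1-\beta_r\alpha$.*

*(c) For a polar core, if $\psi(\rho)>1-\beta_r\alpha$, then $(\mathcal X,\mathcal S)$ does not solve (1) for any $\lambda>0$.*

Parts (b) and (c) settle the case $r=1$ for every spectrum. In particular, they cover a static background with independent Gaussian pixels. For $r=2,3,4$ they apply to open sets of cores, by the next proposition, which is proved in Appendix A.

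**Proposition 2.** *(a) We have $\dim L(\mathcal A)=\beta_rk^2+O(k)$, and $L(\mathcal A)=\mathbb R^{k\times k}$ when $r=4$.*

*(b) If $4\mid k$ and $r\le4$, the polar tensors contain a nonempty open subset of $\mathbb R^{k\times k\times r}$.*

Since $\beta_4=1$, the bound in Theorem 1(a) is the exact worst case for every $r\ge4$: pad a polar core with zero slices. At full spatial rank the failure needs no randomness.

**Corollary 3.** *Let $k=d_1=d_2$ and $r=4$, and let $\mathcal C$ be polar. For any $U,V,E$ with orthonormal columns, the atomic norm is differentiable at $\mathcal X$. Let $\mathcal W$ be its gradient. If $\mathcal S$ has even one nonzero entry at which $\operatorname{sgn}(\mathcal S)\,\mathcal W<\|\mathcal W\|_{\max}$, then $(\mathcal X,\mathcal S)$ does not solve (1) for any $\lambda>0$.*

Matricization has no such threshold. The next statement is a version of the dense error correction theorem of Ganesh et al. [10]. We prove it so that both programs are compared under identical hypotheses.

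**Theorem 4.** *Replace $\|\mathcal X'\|_*$ in (1) by $\|\mathcal X'_{(3)}\|_*$, and take $\lambda=\ell^{-4}(N+n)^{-1/2}$. For any core and any $\rho<1$, the unique solution is $(\mathcal X,\mathcal S)$ w.o.p.*

For polar cores with $k=d_1=d_2$, the critical values of $\rho$ are as follows.

| Temporal rank $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Atomic norm (rounded) | 0.193 | 0.067 | 0.026 | 0 |
| Matricization | 1 | 1 | 1 | 1 |

The guarantee of [8] is stated through a weighted Tucker-rank $\overline r$. At Tucker-rank $(k,k,r)$ we have $\overline r^{\,2}(d_1+d_2+n)/(Nn)\to\alpha$. Even with bounded coherence parameters, [8] needs this ratio to be $O(1/\log d)$ and $\rho$ to be small. Theorem 1 gives the exact worst-case tradeoff between the two, at the price of random rotations and random signs.

The analysis in [8] uses the subgradients of Yuan and Zhang [17], whose free component vanishes when two modes have full rank. Guan, Jiang and Li [12] enlarge that family and extend the recovery guarantee to all orders. Their result is also a sufficient condition. Anandkumar et al. [3] note that their guarantee for a nonconvex tensor method can be weaker than the matrix guarantee. We know of no earlier sharp threshold for (1), and no earlier proof that (1) fails where matricization succeeds.

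For one frame, our problem is basis pursuit with a structured null space. The persistence of the curve $\psi$ for structured measurements was observed in [15] and is the subject of the recent preprint [18]; see also [9] for strongly convex programs. We claim no priority for that phenomenon. We give our own proof because joining the frames under a spectral-norm constraint requires subgaussian certificates.

## 4 Proof of Theorem 1

We first describe the subgradients, in two cases.

- For a general core, let $\mathcal A$ satisfy $\|\mathcal A\|=1$ and $\langle\mathcal A,\mathcal C\rangle=\|\mathcal C\|_*$. Put $L=U\mathbb R^{k\times k}V^T$.
- For a polar core, let $\mathcal A$ be its orthogonal tensor. It has the same two properties, because it pairs to one with every generator of $K(\mathcal A)$. Put $L=UL(\mathcal A)V^T$.

In both cases, $\mathcal W=(U,V,E)\cdot\mathcal A$ belongs to $\partial\|\mathcal X\|_*$.

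**Lemma 5.** *(a) If $\mathcal H\in L^\perp\otimes T^\perp$ and $\|\mathcal H\|\le\frac12$, then $\mathcal Y=\mathcal W+\mathcal H\in\partial\|\mathcal X\|_*$. Every $\mathcal X'$ with $\mathcal Y\in\partial\|\mathcal X'\|_*$ has all its frames in $L$.*

*(b) In the polar case, every $\mathcal Y\in\partial\|\mathcal X\|_*$ satisfies $\mathcal Y-\mathcal W\in L^\perp\otimes\mathbb R^n$.*

*Proof.* (a) Take unit vectors $u,v$, and let $v_0=VV^Tv$. In the general case, let $u_0=UU^Tu$. In the polar case, let $u_0$ be the projection of $u$ onto the span of the vectors $UA_jV^Tv$. These vectors are orthogonal and have length $\|v_0\|$.

In both cases $u_0v_0^T\in L$ and $\|\mathcal W(u,v,\cdot)\|\le s:=\|u_0\|\|v_0\|$. The matrix $uv^T-u_0v_0^T$ has rank at most two and squared Frobenius norm $1-s^2$. Therefore $\|\mathcal H(u,v,\cdot)\|^2\le2\|\mathcal H\|^2(1-s^2)$. The two contractions lie in $T$ and $T^\perp$, so

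$$
\|\mathcal Y(u,v,\cdot)\|^2\le s^2+\tfrac12(1-s^2)\le1,
$$

with equality only if $uv^T\in L$. Since $\langle\mathcal H,\mathcal X\rangle=0$, the first claim follows. The second follows because $\mathcal Y$ pairs to one with each atom in an optimal decomposition of $\mathcal X'$.

(b) The core stays in $K(\mathcal A)$ when a small multiple of any generator is subtracted. Hence every atom $u\otimes v\otimes Ez$, with $u=UA(z)x$ and $v=Vx$, occurs in an optimal decomposition of $\mathcal X$. Every subgradient pairs to one with it. This forces $\mathcal Y(u,v,\cdot)=Ez=\mathcal W(u,v,\cdot)$, and the matrices $uv^T$ span $L$. ∎

In the setting of Corollary 3, Proposition 2(a) gives $L^\perp=\{0\}$. Thus $\partial\|\mathcal X\|_*=\{\mathcal W\}$, and the corollary follows from (2).

The next proposition supplies the certificates. From here on, $P$ is the orthogonal projection onto $L$.

**Proposition 6.** *Let $L=O_1L_0O_2^T$, where $L_0$ is any deterministic subspace with $\dim L_0/N\to\kappa\in(0,1)$. Let $\mathcal W$ be any tensor depending only on $O$.*

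*(a) Suppose $\psi(\rho)<1-\kappa$, $\lambda>0$ is deterministic, and $\|\mathcal W\|_{\max}\le\lambda\ell^{-3}$ w.o.p. Then w.o.p. no nonzero element of $L\otimes\mathbb R^n$ is supported on $\Omega$, and some $\mathcal H\in L^\perp\otimes T^\perp$ satisfies*

$$
\mathcal W+\mathcal H=\lambda\operatorname{sgn}(\mathcal S)\ \text{ on }\Omega,\qquad|\mathcal W+\mathcal H|<\lambda\ \text{ off }\Omega, \tag{3}
$$

$$
\|\mathcal H\|\le\lambda\ell^3\sqrt{d_1+d_2+n},\qquad\|\mathcal H_{(3)}\|\le\lambda\ell^3\sqrt{N+n}. \tag{4}
$$

*(b) If $\psi(\rho)>1-\kappa$, then w.o.p. there are no $\lambda>0$ and $\mathcal Y\in\lambda\partial\|\mathcal S\|_{\rm sum}$ with $\mathcal Y-\mathcal W\in L^\perp\otimes\mathbb R^n$.*

*Proof of Theorems 1 and 4.* For a fixed matrix $B$, concentration on the sphere gives, w.o.p.,

$$
\|UBV^T\|_{\max}\le\min\left(\ell\|B\|/\sqrt d,\ \ell^2\|B\|_F/d\right). \tag{5}
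$$

Each frame of $\mathcal W$ has the form $UBV^T$ with $\|B\|\le C/\sqrt n$. Thus $\|\mathcal W\|_{\max}\le C\ell/\sqrt{dn}\le\lambda_0\ell^{-3}$.

Apply Proposition 6(a), with $\kappa=\alpha$ for a general core and $\kappa=\beta_r\alpha$ for a polar one. It gives $\|\mathcal H\|\le1/\ell$, so $\mathcal W+\mathcal H$ satisfies (2). If $(\mathcal X+\Delta,\mathcal S-\Delta)$ is also a solution, then $\Delta\in L\otimes\mathbb R^n$ by Lemma 5(a), and $\Delta$ is supported on $\Omega$ by (3). Hence $\Delta=0$. This proves parts (a) and (b) of Theorem 1.

Part (c) follows from (2), Lemma 5(b) and Proposition 6(b). If $\beta_r\alpha=1$, first pass to a subspace of $L_0$ with $1-\psi(\rho)<\kappa<1$.

For Theorem 4, let $\mathcal W_{(3)}$ be the partial isometry in the polar decomposition of $\mathcal X_{(3)}$. The frames of $\mathcal W$ have Frobenius norm at most $C/\sqrt n$, so (5) gives $\|\mathcal W\|_{\max}\le C\ell^2/\sqrt{Nn}\le\lambda\ell^{-3}$. Choose $L_0$ so that $L$ contains the frames of $\mathcal X$ and $0<\kappa<1-\psi(\rho)$.

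Proposition 6(a) gives $\|\mathcal H_{(3)}\|<1$, with row and column spaces orthogonal to those of $\mathcal X_{(3)}$. Both conclusions of Lemma 5(a) therefore hold for the matrix nuclear norm, and the same argument applies. ∎

### 4.1 A Smooth Certificate for One Frame

We need two lemmas, both proved in Section 5.

**Lemma 7.** *Let $F\subset[N]$ contain each index independently with a fixed probability $p>\kappa$, independently of $O$. Outside a rare event, $PP_FP\succeq c\ell^{-1.1}P$.*

For the second lemma, attach independent standard Gaussian triples $\xi_i=(a_i,b_i,g_i)$ to the $N$ entries. Consider a scalar function

$$
f(t,\xi)=m(\xi)+w(\xi)\tanh t+\epsilon(a)\,t
$$

with the following properties.

- The functions $m,w,\epsilon$ are smooth, with first and second derivatives bounded by $C$. Only $\epsilon$ depends on $d$.
- We have $w\ge0$ and $|m|+w\le1$. The function $m$ is odd in $g$, and $w$ is even in $g$.
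- For some $\eta\ge\ell^{-4}$ we have $\eta\le\epsilon\le1$. The event $|m|=1$ has positive probability, and $\epsilon=\eta$ on it.
- Outside a rare event,

$$
P\operatorname{diag}(\epsilon(a_i))P\succeq c\ell^{-1.8}P. \tag{6}
$$

By strong convexity, there is a unique vector $t$ with

$$
t\in L,\qquad y:=\big(f(t_i,\xi_i)\big)_{i\le N}\in L^\perp. \tag{7}
$$

The vectors $t,y$ are smooth in $(O,\xi)$ and odd in $g$. Write

$$
D=\operatorname{diag}(\partial_tf(t_i,\xi_i)),\qquad R=(PDP)^\dagger,
$$

and let $B\in\mathbb R^{N\times3N}$ be block diagonal with blocks $\nabla_\xi f(t_i,\xi_i)$. Note that $\epsilon(a_i)\le D_i\le2$. Differentiating (7) gives

$$
\nabla_\xi t=-RB,\qquad\nabla_\xi y=(I-DR)B. \tag{8}
$$

Since $|\partial_gf|\le C$, both $t$ and $y$ are $C/\eta$-subgaussian given $(O,a,b)$. When (6) holds, they are also $C\ell^{1.8}$-subgaussian.

Finally, let $\mathcal I(\xi)=[m-w,m+w]$. With $Z$ independent of $\xi$, put

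$$
\psi_{\mathcal I}=\inf_{\theta\ge0}\mathbb E\operatorname{dist}^2\big(Z,\theta\,\mathcal I(\xi)\big),\qquad\sigma_i=\max_{x\in\mathcal I(\xi_i)}xt_i.
$$

**Lemma 8.** *(a) If $\psi_{\mathcal I}<1-\kappa$, then $\|t\|_{\max}\le\ell^{0.6}$ w.o.p.*

*(b) If $\psi_{\mathcal I}>1-\kappa$ and $\epsilon\equiv1/\ell$, then $\sum_i\sigma_i\le-N$ w.o.p.*

### 4.2 Constructing $\mathcal H$

We prove Proposition 6(a). Fix a small $\gamma>0$. Choose smooth functions $\omega,\nu:\mathbb R\to[0,1]$ and an odd smooth function $\varsigma:\mathbb R\to[-1,1]$, all constant near $\pm\infty$, with the following laws at a standard normal input.

- Each of $\nu$ and $|\varsigma|$ equals $0$ with probability $\gamma$ and $1$ with probability $1-2\gamma$.
- The function $\omega$ equals $1$ with probability $\rho/(1-2\gamma)^2$ and lies in $(0,1)$ with probability $\gamma$.

Set

$$
m=\omega(a)\nu(b)\varsigma(g),\qquad w=(1-2\gamma)(1-\omega(a)),\qquad\epsilon=\ell^{-0.7}(1-\omega(a))+\ell^{-4}.
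$$

Use independent triples in every frame. We may take $\operatorname{sgn}(\mathcal S)=m\mathbf 1_{\{|m|=1\}}$, since this has the required law. Define the sets of entries

$$
F=\{\omega=0\},\qquad\Gamma_b=\{\nu=0\},\qquad\Gamma_g=\{\varsigma=0\}.
$$

Their union is $\Gamma=\{m=0\}$.

As $\gamma\to0$, the interval $\mathcal I$ converges in law to $\{1\}$ or $\{-1\}$ with probability $\rho/2$ each, and to $[-1,1]$ otherwise. Thus for small $\gamma$ we have $\psi_{\mathcal I}<1-\kappa$, and the density of $F$ exceeds $\kappa$.

Lemma 7 now gives (6) in every frame. Since $F\cap\Omega=\emptyset$, it also shows that no nonzero element of $L\otimes\mathbb R^n$ is supported on $\Omega$.

Solve (7) in each frame, and let $t,y$ denote the resulting tensors. Put

$$
y^0=y-\ell^{-4}t=m+(1-\omega)\left[(1-2\gamma)\tanh t+\ell^{-0.7}t\right].
$$

By Lemma 8(a), w.o.p. the bracket is everywhere at most $1-\gamma$ in absolute value. Hence

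$$
y^0=\operatorname{sgn}(\mathcal S)\text{ on }\Omega,\qquad|y^0|<1\text{ off }\Omega,\qquad|y^0|\le1-\gamma\text{ on }\Gamma. \tag{9}
$$

We enforce the linear constraints by small changes on $\Gamma$. In each frame, let $M=P_F(PP_FP)^\dagger$ and $\Pi=I-M$. Then $\|M\|\le C\ell^{0.55}$, and $\Pi$ is an oblique projection onto $L^\perp$. Define

$$
\mathcal E=(\gamma^{-1}P_{\Gamma_g}-I)\mathcal W,\qquad\mathcal H_0=\Pi(\lambda y^0+\mathcal E)=\lambda y-\lambda\ell^{-4}\Pi t+\Pi\mathcal E.
$$

The use of $\mathcal E$ is one step of the golfing scheme of Gross [11].

Next, let $P_*$ be the orthogonal projection onto $L^\perp\otimes T$, and put $G=\gamma^{-1}\Pi P_{\Gamma_b}P_*$. Then $\|G\|\le C\ell^{0.55}$. By the bound on the rows of $E$, each row of $G$ has norm at most $C\ell^{0.55}/\sqrt n$. With $j$ indexing frames,

$$
P_*G=\sum_{j=1}^n\big(\gamma^{-1}\Pi_jP_{\Gamma_b,j}(I-P)\big)\otimes\big(EE^Te_je_j^TEE^T\big).
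$$

Given $(O,a)$, the summands are independent, have norm at most $C\ell^{0.55}/n$, and have total mean $P_*$. The matrix Bernstein inequality [16] gives $\|P_*G-P_*\|\le\frac12$, except with probability $2Nr\exp(-cn\ell^{-1.1})$. Inverting on $L^\perp\otimes T$, set

$$
\mathcal H=\mathcal H_0-G(P_*G)^{-1}P_*\mathcal H_0.
$$

Its frames lie in $L^\perp$ and $P_*\mathcal H=0$, so $\mathcal H\in L^\perp\otimes T^\perp$.

Now condition on $(O,a,b)$ such that these operator bounds and the bound on $\mathcal W$ hold. The tensor $\mathcal E$ has independent centered entries and is $C\lambda\ell^{-3}$-subgaussian. Therefore $\mathcal H_0$ is $C\lambda\ell^{1.8}$-subgaussian.

**Proof of (3).** We have

$$
\mathcal W+\mathcal H-\lambda y^0=\gamma^{-1}P_{\Gamma_g}\mathcal W-M\mathcal E+\lambda\ell^{-4}Mt-G(P_*G)^{-1}P_*\mathcal H_0.
$$

All four terms are supported on $\Gamma$. W.o.p., their entries are bounded by $C\lambda$ times $\ell^{-3}$, $\ell^{-1.45}$, $\ell^{-0.65}$ and $\ell^{3.35}/\sqrt n$, respectively. The total is $o(\lambda)$, so (9) gives (3).

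**Proof of (4).** The tensor $\mathcal H$ is $C\lambda\ell^{2.35}$-subgaussian. Both bounds follow from Section 2.3. ∎

### 4.3 Ruling Out a Certificate

We prove Proposition 6(b), using only the first frame. Choose $\varsigma:\mathbb R\to[-1,1]$ smooth, odd and nondecreasing, so that $|\varsigma(g)|$ equals $0$ with probability $1-\rho$ and $1$ with probability $\rho-\gamma$. Take

$$
m=\varsigma(g),\qquad w=1-|m|,\qquad\epsilon=1/\ell,\qquad\operatorname{sgn}(\mathcal S)=\operatorname{sgn}(m).
$$

Each interval $\mathcal I(\xi_i)\subset[-1,1]$ contains the subdifferential of $|\cdot|$ at the corresponding entry of $\mathcal S$. For small $\gamma$, we have $\psi_{\mathcal I}\ge\psi(\rho-\gamma)>1-\kappa$.

Suppose $\lambda$ and $\mathcal Y$ exist, and let $x$ be the first frame of $\mathcal Y/\lambda$. Lemma 8(b) gives $\langle x,t\rangle\le-N$.

On the other hand, $Px$ is a multiple of the projected first frame of $\mathcal W$. It therefore lies along a unit vector $e$ that depends only on $O$. Since $t\in L$ and $\|Px\|_F\le\sqrt N$, w.o.p.

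$$
|\langle x,t\rangle|\le\sqrt N\,|\langle e,t\rangle|\le C\ell^2\sqrt N.
$$

This is a contradiction, and neither exceptional event depends on $\lambda$. ∎

## 5 Analysis of a Single Frame

The variable $h$ introduced below is the cavity variable familiar from message passing [6]. We show that it is Gaussian by a second-order Poincaré argument, following the idea of Chatterjee [5].

### 5.1 Concentration and Symmetry

For scalar random variables, $\|\cdot\|_q$ denotes the $L^q$ norm. Call $X$ *negligible* if $\|X\|_{A\ell}=O(\ell^{-A})$ for every $A$. Call it *tame* if, for some $C$, $\|X\|_{A\ell}=O(\ell^C)$ for every $A$.

Indicators of rare events are negligible. So are products of a tame and a negligible variable, and maxima of $d^C$ uniformly negligible variables. A negligible variable exceeds $\ell^{-C}$ only on a rare event.

A dot denotes a derivative along a tangent vector with

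$$
d\|\dot O_1\|_F^2+d\|\dot O_2\|_F^2+\|\dot\xi\|^2\le1.
$$

Bounds on dotted quantities always refer to the supremum over such vectors. In this metric, the law of $(O,\xi)$ satisfies a logarithmic Sobolev inequality with a bounded constant [14, Ch. 5]. By [1], for locally Lipschitz $X$ and $q\ge2$,

$$
\|X-\mathbb EX\|_q\le C\sqrt q\,\big\|\sup|\dot X|\big\|_q. \tag{10}
$$

We have $\dot P=JP-PJ$, where $Jx=\dot O_1O_1^Tx+xO_2\dot O_2^T$. With $\|x\|$ the spectral norm of the frame $x$,

$$
\|Jx\|_F\le2d^{-1/2}\|x\|,\qquad\|\dot P\|\le4d^{-1/2}. \tag{11}
$$

Even permutations of rows and of columns preserve the law of $(O,\xi)$, and all our constructions commute with them. They act transitively on the entries. The stabilizer of one entry moves any other entry through at least $d-1$ positions.

### 5.2 The Entries of $R$

**Lemma 9.** *Let $D$ be any smooth diagonal-matrix function of $(O,\xi)$ that is equivariant under these permutations, with $\ell^{-4}\le D_i\le2$. Suppose that $\|\dot D\|_F\le d^C$ always, and that $\|\dot D\|_F\le\ell^C$ except with probability $e^{-\ell^3}$. Suppose also that $PDP\succeq c\ell^{-1.8}P$ outside a rare event.*

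*Put $R=(PDP)^\dagger$. There is a deterministic $\chi\in[0,C]$ such that all entries of $\Xi=I-(D+\chi I)R$ are negligible, and*

$$
\mathbb E\frac{\chi}{\chi+D_i}=1-\kappa+o(1). \tag{12}
$$

*Proof.* Let $Q_j=P(DP/2)^j$, and let $\Lambda_j$ be its largest off-diagonal entry in absolute value. Since $\|Q_j\|\le1$, symmetry bounds the mean of every off-diagonal entry by $(d-1)^{-1/2}$ in absolute value.

Up to an error of norm $4(j+1)d^{-1/2}$, the derivative $\dot Q_j$ equals $\frac12\sum_{u+v=j-1}Q_u\dot DQ_v$. For $i\ne i'$, Cauchy–Schwarz gives

$$
|(Q_u\dot DQ_v)_{ii'}|\le\|\dot D\|_F\Big(\sum_s(Q_u)_{is}^2(Q_v)_{si'}^2\Big)^{1/2}\le\|\dot D\|_F(\Lambda_u+\Lambda_v).
$$

For $q=A\ell$ and $j\le\ell$, (10) therefore yields

$$
\|\Lambda_j\|_q\le\ell^C\Big(d^{-1/2}+\max_{u<j}\|\Lambda_u\|_q\Big).
$$

By induction, $\|\Lambda_j\|_q\le d^{-1/3}$ for all $j\le j_0=\lceil\ell^{0.95}\rceil$ and large $d$.

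Outside a rare event, the spectrum of $Q_1$ on $L$ lies in $[\theta,1]$, where $\theta=c\ell^{-1.8}/2$. With $\mathsf T_{j_0}$ the Chebyshev polynomial, define the polynomial $p$ by

$$
1-xp(x)=\mathsf T_{j_0}\!\left(\tfrac{1+\theta-2x}{1-\theta}\right)\Big/\mathsf T_{j_0}\!\left(\tfrac{1+\theta}{1-\theta}\right).
$$

Its coefficients are at most $C^{j_0}=d^{o(1)}$ in absolute value. On $[\theta,1]$,

$$
|p(x)-1/x|\le2\theta^{-1}e^{-2j_0\sqrt\theta}\le e^{-c\ell^{0.05}}.
$$

On $L$ we have $Q_1^j=Q_j$ and $Q_1^{-1}=2R$, and $\|R\|\le\ell^4$ always. Hence the off-diagonal entries of $R$ are negligible.

For the diagonal, define $R'$ by replacing $D_i$ with $1$. Then $P_{ii}/2\le R'_{ii}\le1$, and the resolvent identity gives

$$
R'_{is}=\big(1-(1-D_i)R'_{ii}\big)R_{is}\quad\text{for all }s. \tag{13}
$$

Differentiating $R=(PDP+I-P)^{-1}-(I-P)$ gives, in operator norm,

$$
\dot R=-R\dot DR+O(\ell^8d^{-1/2}). \tag{14}
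$$

In the same way, $\dot R'_{ii}=-\sum_{s\ne i}(R'_{is})^2\dot D_s+O(\ell^8d^{-1/2})$. This is negligible by (13). By (10), $R'_{ii}$ differs negligibly from its mean $\varrho\in[\kappa/3,1]$, which does not depend on $i$.

Put $\chi=1/\varrho-1$. Then (13) with $s=i$ shows that $\Xi_{ii}$ is negligible. Finally, (12) follows from $\operatorname{tr}(DR)=\dim L$ and symmetry. ∎

### 5.3 Bounding the Operator $PP_FP$

We prove Lemma 7. Choose $\kappa<p_1<p_2<p$. Let $\omega:\mathbb R\to[0,1]$ be smooth and constant near $\pm\infty$, with $\mathbb P(\omega(a)=1)=p_1$ and $\mathbb P(\omega(a)>0)=p_2$. Realize $F$ as $\{i:\omega(a_i)>0\}\cup F'$, where $F'$ is an independent Bernoulli set of constant density $p'>0$.

Let $\theta=\ell^{-1.1}$, and apply Lemma 9 with $D_i=\omega(a_i)+\theta$. By (12), $p_1/(1+\chi)\le\kappa+o(1)$, so $\chi\ge c$. Outside a rare event, all $R_{ii}$ are therefore at most $C$.

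Let $Q$ be the spectral projection, within $L$, of $P\operatorname{diag}(\omega(a_i))P$ for the interval $[0,\theta]$. Then $Q\preceq2\theta R$, so $Q_{ii}\le C\theta$. Given $(O,a)$, the matrix $QP_{F'}Q$ is a sum of independent positive semidefinite matrices of norm at most $C\theta$, with mean $p'Q$. The matrix Chernoff inequality [16] gives $QP_{F'}Q\succeq p'Q/2$, except with probability $Ne^{-c/\theta}$. This exception is rare.

For $x\in L$, it follows that

$$
\sqrt\theta\,\|x-Qx\|_F\le\|P_Fx\|_F,\qquad\sqrt{p'/2}\,\|Qx\|_F\le\|P_Fx\|_F+\|x-Qx\|_F.
$$

Together these give $\|x\|_F\le C\theta^{-1/2}\|P_Fx\|_F$. ∎

### 5.4 Proof of Lemma 8

**Regularity.** Differentiating (7) gives $\dot t-Jt\in L$, $\dot y-Jy\in L^\perp$ and $\dot y=D\dot t+B\dot\xi$. Thus

$$
\dot t=Jt-R\,(DJt+B\dot\xi-Jy).
$$

The vectors $t,y$ are conditionally $C\ell^4$-subgaussian. Except with probability $e^{-\ell^3}$, we therefore have $\|t\|_{\max}\le\ell^6$, and both frames have spectral norm at most $C\ell^4\sqrt d$. By (11), the Frobenius norms of $\dot t,\dot D,\dot B$ are then at most $\ell^C$.

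These norms are always at most $d^C$, because $\langle t,y\rangle=0$ implies $\eta\|t\|_F\le\sqrt N$. So they are tame, and Lemma 9 applies.

Put $h=y+\chi t$. By symmetry and orthogonality, $\mathbb E\,t_iy_i=0$. Hence

$$
\tau^2:=\mathbb Eh_i^2=\mathbb Ey_i^2+\chi^2\mathbb Et_i^2.
$$

Equation (12) gives $\chi\ge c\eta$, and $y_i=\pm1+\eta t_i$ whenever $|m(\xi_i)|=1$. Consequently $\tau\ge c$.

**Gaussian approximation.** By (8), $\zeta:=\nabla_\xi h_i=e_i^T\Xi B$. Its norm is tame, and its three $\xi_i$-coordinates are negligible. By (14),

$$
\dot\zeta=e_i^T\Xi\,(\dot B-\dot DRB)+O\big(\ell^8d^{-1/2}\|B\|\big).
$$

The first term has norm at most $\|\Xi\|_{\max}\big(\|\dot B\|_F+\|\dot D\|_F\|RB\|\big)$. So $\|\dot\zeta\|$ is negligible.

Let $\xi'$ be an independent copy of $\xi$, and put $\xi^s=s\xi+\sqrt{1-s^2}\,\xi'$. Oddness gives $\mathbb E[h_i\mid O]=0$. For smooth $\Phi$, the Gaussian covariance identity then reads

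$$
\mathbb E[h_i\Phi]=\mathbb E\int_0^1\big\langle\nabla_\xi\Phi(\xi),\zeta(\xi^s)\big\rangle\,ds.
$$

Let $\Theta=\int_0^1\langle\zeta(\xi),\zeta(\xi^s)\rangle\,ds$. The choice $\Phi=h_i$ shows that $\mathbb E\Theta=\tau^2$. Applying (10) in the variables $(O,\xi,\xi')$ shows that $\Theta-\tau^2$ is negligible.

For $q=2\lceil\ell\rceil$, the choice $\Phi=h_i^{q-1}$ and Hölder's inequality give

$$
\|h_i\|_q^2\le q\,\|\Theta\|_{q/2}\le C\ell\tau^2. \tag{15}
$$

For $\Phi=\varphi(h_i,\xi_i)$ with $\nabla\varphi(h_i,\xi_i)$ tame, we obtain

$$
\mathbb E[h_i\varphi]=\tau^2\,\mathbb E[\partial_h\varphi]+o(1). \tag{16}
$$

We use (16) twice. First, the equation $h_i=\chi t_i+f(t_i,\xi_i)$ defines $\chi t_i$ as such a function $\varphi$, with $\partial_h\varphi=\chi/(\chi+D_i)$. By (12),

$$
\chi\|t_i\|_2=\big(\sqrt{1-\kappa}+o(1)\big)\tau. \tag{17}
$$

Second, for fixed $z\in\mathbb R^3$, the function $\phi(u)=\mathbb E\exp(\mathrm iuh_i/\tau+\mathrm i\langle z,\xi_i\rangle)$ satisfies $\phi'(u)=-u\phi(u)+o(1)$ locally uniformly. So $(h_i/\tau,\xi_i)$ converges in law to a standard Gaussian vector in $\mathbb R^4$. Its expected squared norm is always $4$, so expectations of continuous functions of quadratic growth converge as well. Hence

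$$
\delta(\theta):=\big\|\operatorname{dist}(h_i/\tau,\theta\,\mathcal I(\xi_i))\big\|_2\longrightarrow\big\|\operatorname{dist}(Z,\theta\,\mathcal I(\xi))\big\|_2. \tag{18}
$$

The convergence is locally uniform, since both sides are $1$-Lipschitz in $\theta$.

Finally, $\sigma_i=m(\xi_i)t_i+w(\xi_i)|t_i|$ and $|t|-t\tanh t\le1$. Using $\mathbb E\,t_iy_i=0$ again,

$$
\mathbb E\sigma_i\le1-\mathbb E[\epsilon(a_i)t_i^2]. \tag{19}
$$

**Proof of (a).** Fix $\theta$ for which the limit in (18) is less than $\sqrt{1-\kappa}$. Pointwise,

$$
t_ih_i/\tau\le|t_i|\operatorname{dist}(h_i/\tau,\theta\,\mathcal I(\xi_i))+\theta\sigma_i.
$$

Taking expectations and using (17) and (19) gives

$$
\big(\sqrt{1-\kappa}-\delta(\theta)-o(1)\big)\|t_i\|_2\le\theta.
$$

So $\|t_i\|_2\le C$, and (17) gives $c\le\tau\le C\chi$. Since $\chi|t_i|\le|h_i|+1$, (15) yields $\|t_i\|_q\le C\sqrt\ell$. Markov's inequality bounds $\mathbb P(|t_i|>\ell^{0.6})$ by $(C\ell^{-0.1})^{2\ell}$. A union bound over $i$ completes the proof.

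**Proof of (b).** We have $h_i-(\chi+1/\ell)t_i\in\mathcal I(\xi_i)$, so

$$
\tau\,\delta(1/\tau)\le(\chi+1/\ell)\|t_i\|_2.
$$

Since $1/\tau$ is bounded, (17) and (18) give

$$
\|t_i\|_2/\ell\ge\tau\big(\sqrt{\psi_{\mathcal I}}-\sqrt{1-\kappa}-o(1)\big)\ge c.
$$

By (19), $\mathbb E\sigma_i\le1-c\ell$. The derivative of $N^{-1}\sum_i\sigma_i$ is at most $N^{-1/2}\|\dot t\|_F+CN^{-1}\|t\|_F$, which is negligible. The claim follows from (10). ∎

## 6 Conclusion

When only the time mode has small rank, atomic-norm RPCA can correct far fewer errors than matrix RPCA. For polar cores, its threshold is set by the dimension of the frame perturbations that the norm does not penalize to first order. At full spatial rank, these make up one half, three quarters, seven eighths and all of the frame space for temporal ranks one to four.

These results concern exact recovery. They do not contradict the video experiment of [8], which measures the quality of an approximate decomposition.

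Two questions remain open. Our success statements use a parameter $\log^4d$ times smaller than the one proposed in [8], so at that parameter we prove only the failure statement. We also do not know the threshold for a full-size Gaussian core with $r\ge2$.

## Appendix A: Proof of Proposition 2

Multiplying all slices on the left by $A_1^T$, we may assume $A_1=I$. Then $A_2,\dots,A_r$ are skew-symmetric, anticommute, and square to $-I$.

**Proof of (a).** A matrix $H$ is orthogonal to $L(\mathcal A)$ exactly when every $A_j^TH$ is skew. Equivalently, $H$ is skew and anticommutes with $A_2,\dots,A_r$.

If $r=4$, then $A_4=\pm A_2A_3$ also commutes with $H$, so $H=0$.

If $r\le3$, these matrices $H$ form the common fixed space of the commuting involutions $H\mapsto-H^T$ and $H\mapsto A_jHA_j$ for $2\le j\le r$. Its dimension is the average trace of their $2^r$ products.

- The empty product has trace $k^2$.
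- A product involving the transpose has the form $H\mapsto QH^TQ'$ with $Q,Q'$ orthogonal. Its trace is $\operatorname{tr}(Q^TQ')=O(k)$.
- Every other product has the form $H\mapsto QHQ'$ with $Q\in\{A_2,A_3,A_2A_3\}$. These $Q$ are skew, so the trace $\operatorname{tr}Q\operatorname{tr}Q'$ is zero.

The fixed space therefore has dimension $2^{-r}k^2+O(k)$, as claimed.

**Proof of (b).** For independent uniform unit vectors $x,z$, we have $\mathcal A=kr\,\mathbb E[A(z)x\otimes x\otimes z]$. This measure has full support on the generators, so $\mathcal A$ lies in the relative interior of $K(\mathcal A)$.

Consider the map $(Q,Q',\mathcal C)\mapsto(Q,Q',I)\cdot\mathcal C$ on $SO(k)^2\times\operatorname{relint}K(\mathcal A)$. Its values are polar, so it suffices to show that it is a submersion at $(I,I,\mathcal A)$. The range of its derivative there is $\operatorname{span}K(\mathcal A)+\mathcal O$, where

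$$
\mathcal O=\{(GA_j+A_jG')_{j\le r}:G,G'\text{ skew}\}.
$$

We show that $K(\mathcal A)^\perp\subset\mathcal O$.

A tuple $(H_j)$ lies in $K(\mathcal A)^\perp$ exactly when $A_i^TH_j+A_j^TH_i$ is skew for all $i,j$. Every element of $\mathcal O$ has this property. After subtracting $(H_1A_j)_j\in\mathcal O$, we may assume $H_1=0$. Then every $H_j$ is skew.

Suppose $H_1=\dots=H_{j-1}=0$ for some $j\ge2$. Then $H_j$ anticommutes with $A_2,\dots,A_j$. The matrix $G=\frac12A_jH_j$ is skew, commutes with $A_1,\dots,A_{j-1}$, and satisfies $GA_j-A_jG=H_j$. Subtracting $(GA_i-A_iG)_i\in\mathcal O$ makes $H_j$ zero and leaves the earlier slices zero. By induction, the original tuple belongs to $\mathcal O$. ∎
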